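# Causal Horizons: A Quantitative Do-Calculus for Priors with Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal foundation models such as Do-PFN learn from structural causal models whose mechanisms are sampled independently. The graph of such a model tells us which effects, dependences and confounding biases are exactly zero. We show that it also tells us how large the others are. To every polynomial identity between observational and interventional probabilities we assign an *order*: the least number of mechanisms needed to break it. For Gaussian-process, Dirichlet and other centered priors, the violation of the identity is exponentially small in its order. This holds on every graph and at every positive noise level, however many paths and hidden variables there are. For discrete models of bounded in-degree we also prove an exponential lower bound. We further show that only logarithmically many hidden layers can matter for pre-training. Without centering, we prove that a prior transmits interventions over unbounded distances exactly when its mean mechanisms do. This leads to a change of one term in Do-PFN's weight distribution that produces strong effects along arbitrarily long causal chains.

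## 1 Introduction

Causes often act through many intermediate steps, and two variables may share a great number of remote common causes. Graphical causal inference treats all these connections alike. One open back-door path invalidates an adjustment formula, whether it has two edges or two hundred (Pearl, 2009). In practice long paths are ignored, but there is no worst-case justification for doing so. Their number can grow exponentially with their length, and noisy components can be wired to carry a signal arbitrarily far (von Neumann, 1956).

Causal foundation models turn this into a question about typical models. Do-PFN (Robertson et al., 2025) is pre-trained on random structural causal models (SCMs), so its predictions reflect the effects and biases that its prior typically produces. Its authors attribute its weaker performance on large effects to their rarity under the prior, which they trace to noise and squashing nonlinearities. They ask for data generators whose effects survive long causal chains. They also single out two broader issues: the uncertainty that remains when an effect is not identifiable, and the mismatch between a small synthetic prior and a larger world.

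We find that these questions have a common answer. Noise in an SCM acts as noise on the *sampled mechanisms*, which makes every interventional probability close to a low-degree function of them. A phenomenon that requires many independently drawn mechanisms to cooperate must therefore be small, even when each mechanism is strong and the paths are numerous.

**Our contributions**

1. **A quantitative causal calculus.** Conditional independences, null effects and identification formulas are violated by at most $\lambda^{\ell}$, up to a factor bounded in probability. Here $\ell$ is a graphical order and $\lambda<1$ is a constant of a single mechanism. For discrete models of bounded in-degree the violation is $e^{-\Theta(\ell)}$ (Theorem 1).
2. **A horizon for pre-training.** The information that $m$ columns retain about causes at distance $r$ is at most $m$ times an exponentially small factor. Consequently, the ideal predictor for a prior of logarithmic hidden depth is nearly optimal on graphs of any depth (Theorem 2 and Corollary 2).
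3. **An exact criterion for persistence.** A prior with independent noisy mechanisms forgets remote interventions if and only if its mean SCM does (Theorem 3).
4. **A prior with persistent effects.** No rescaling of symmetric weights makes the average effect persist in layered tanh networks. A shift of the weights does, at the optimal logarithmic width (Proposition 3).

## 2 Background and related work

**Structural causal models.** Let $G$ be a directed acyclic graph (DAG) with node set $V$, finite unless stated otherwise. Node $j$ carries a variable $Z_j$ in a standard Borel space, drawn from a kernel $K_j(\cdot\mid x)$ given the values $x$ of its parents. An intervention replaces some kernels by point masses. An *interventional probability* is a number $P(Z_O\in E\mid do(Z_A=a))$, where $A$ may be empty. The *distance* from a node to a set is the length of a shortest directed path into that set.

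**Priors of causal foundation models.** Do-PFN, CausalPFN (Balazadeh et al., 2025) and the model of Dhir et al. (2025) amortize inference under a synthetic prior. Independent sampling of mechanisms is the Bayesian form of the principle of independent causal mechanisms (Guo et al., 2023). Existing theory describes the posterior as the number of rows grows (Robertson et al., 2025; Bellot and Dhir, 2026). Melnychuk et al. (2026) show that a prior concentrated on weak confounding can bias the resulting estimator. We study what the prior itself produces, uniformly over graphs.

**Separation and faithfulness.** d-separation implies conditional independence (Geiger et al., 1990), and the converse holds for almost all discrete parameters (Meek, 1995). Neither statement gives a magnitude. For linear Gaussian models, Chaudhuri and Richardson (2003) compare dependences in singly connected graphs, and Uhler et al. (2013) bound the volume of nearly unfaithful parameters. We know of no earlier two-sided estimate for general constraints whose constants are independent of the number of nodes.

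**Information decay in noisy networks.** Worst-case bounds sum contraction coefficients over paths (Evans and Schulman, 1999) or compare the network with percolation (Polyanskiy and Wu, 2017). They give decay only when noise outweighs branching. In the opposite regime, majority gates preserve a bit at logarithmic width (Makur et al., 2020). Our construction in Section 4.3 adapts that idea. For random networks, the annealed approximation of Derrida and Pomeau (1986) and the infinite-width analysis of Schoenholz et al. (2017) describe signal propagation in homogeneous architectures.

The idea that physical noise suppresses high-degree dependence on random parameters comes from work on noisy quantum devices (Kalai and Kindler, 2014; Aharonov et al., 2023). The closest analogue of our bound for a single effect is the effective shallowness of noisy random quantum circuits (Mele et al., 2024). Here we treat arbitrary causal graphs, nonlinear constraints, lower bounds, mutual information and priors without symmetry.

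## 3 Methodology: measuring causal constraints by their order

**Modeling assumptions.** The kernel $K_j$ is determined by a random parameter $\psi_j$. We write $P$ for probabilities within the sampled SCM $\psi$, and $\mathbb E$ for expectations that include the prior. The *mean SCM* has kernels $\bar K_j=\mathbb EK_j$. If the graph or shared hyperparameters are random, our results apply conditionally on them.

- **(I) Independence.** The $\psi_j$ are independent.
- **(N) Noise.** Each node can be simulated from a noisy copy of its mechanism. That is, there are a random variable $F_j$ and a fixed measurable map $h_j$ such that $K_j(\cdot\mid x)$ is the law of $h_j(x,F_j)$ given $\psi_j$. Moreover, for a common $\lambda\in(0,1)$ and all square-integrable $\varphi$,
$$\operatorname{Var}\mathbb E[\varphi(F_j)\mid\psi_j]\le\lambda^2\operatorname{Var}\varphi(F_j).$$
- **(C) Centering.** The mean kernel $\bar K_j(\cdot\mid x)=\pi_j$ does not depend on $x$.

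Centering restricts only the prior average. Every sampled mechanism may depend strongly on its parents. For example, let $Z_j=f_j(x)+\sigma\varepsilon_j$, where $\varepsilon_j$ is standard normal and $f_j$ is a stationary Gaussian process of variance $\tau^2$. Then (C) holds, and (N) holds with $\lambda^2=\tau^2/(\tau^2+\sigma^2)$, for every length scale and every number of parents. Section 4.1 gives further examples.

**The order of a constraint.** For $U\subseteq V$, let $G_U$ be the graph that keeps only the edges of $G$ pointing into $U$. Let $R$ be a polynomial in finitely many interventional probabilities. Its *order* is
$$\ell(R)=\min\{|U|: R\ne0\text{ for some SCM with graph }G_U\},$$
where the state spaces are fixed and $\min\emptyset=\infty$. Here are three examples with finite-valued nodes.

- *Effects.* The order of $P(y\mid do(1))-P(y\mid do(0))$ is the distance from the treatment $T$ to the outcome $Y$.
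- *Conditional independence.* Consider $P(a,b,c)P(c)-P(a,c)P(b,c)$. The smallest order over all $a,b,c$ is the least $|U|$ for which $A$ and $B$ are d-connected given $C$ in $G_U$.
- *Adjustment.* Let $C$ contain no descendant of $T$. The order of
$$R_c=P(c)P(y,t,c)-P(t,c)P(y,c\mid do(t))\tag{1}$$
is at least the least $|U|$ for which $C$ leaves a back-door path open in $G_U$.

An open path in $G_U$ is open in $G$, and each node is the head of at most two of its edges. So the last two orders are at least half the length of the shortest relevant open path.

**Theorem 1 (Quantitative causal calculus).** *Let $R$ have degree at most $k$, where $k\ge2$, coefficients $(c_i)$, and finite order $\ell$.*

*(a) Under (I), (N) and (C), on every DAG,*
$$\mathbb E|R|^{2/k}\le\lambda^{2\ell/k}\sum_i|c_i|^{2/k}.$$
*If $R$ is the difference of two interventional probabilities, then $\mathbb ER^2\le\lambda^{2\ell}$.*

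*(b) Suppose that every node has $q\ge2$ values and at most $d$ parents. Suppose that the conditional probability tables are independent, each with density at most $B$ relative to the uniform law on tables. If $R$ has integer coefficients, and its events and interventions involve only nodes in $O$, then*
$$\mathbb E|R|^{-1/(2k)}\le\big(\sqrt k\,(1+4Bq^{d+1})\big)^{(d+1)\ell+|O|}.$$

The proof is in Appendix A. Three comments help to interpret the result.

(i) Both parts apply to tables with independent Dirichlet$(\alpha,\dots,\alpha)$ rows, $\alpha\ge1$. By Markov's inequality, with prior probability at least $1-\delta$,
$$\ell\log(1/\lambda)-C_0\;\le\;\log\frac1{|R|}\;\le\;C_1\ell+C_0.$$
Here $C_1$ depends on $q,d,\alpha,k$, and $C_0$ additionally on $\delta$, $|O|$ and the coefficients. Neither depends on the size of the graph or the number of paths. The classical separation and faithfulness theorems distinguish only $\ell=\infty$ from $\ell<\infty$.

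(ii) The base in (a) is optimal. Take a binary chain in which the prior chooses, by a fair coin, whether each node copies or negates its parent. Let the output then flip with probability $(1-\lambda)/2$. The effect at distance $D$ has magnitude exactly $\lambda^D$.

(iii) Independence is essential. Relabel the two values of each node of a reliable majority network at random. Every mechanism becomes centered, yet the magnitude of the effect is unchanged. The relabeling makes neighboring mechanisms dependent.

**Uncertainty due to unidentifiability.** An *identification formula* is an expression built from observed cell probabilities by sums, products and quotients. The outputs of the ID algorithm have this form (Shpitser and Pearl, 2006). We call it valid for $\theta$ in a graph if it equals $\theta$ in every SCM on that graph with positive cells.

**Corollary 1.** *Assume (I), (N) and (C). Let the observed variables be finite-valued; the hidden ones are arbitrary. Let $\mathcal A$ be the event that all observed cells have probability at least $p_0>0$.*

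*(a) Suppose that an observed set $C$, with $N_C$ joint values and no descendant of $T$, satisfies the back-door criterion in every $G_U$ with $|U|<\ell$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big|\sum_cP(c)P(y\mid t,c)-P(y\mid do(t))\Big|\Big]\le\frac{2N_C}{p_0}\lambda^\ell .$$

*(b) Suppose that a formula is valid for an interventional probability $\theta$ in every $G_U$ with $|U|<\ell$. Then*
$$\mathbb E\operatorname{Var}(\theta\mid\text{observational law})\le C_2\lambda^{2\ell/k}+\mathbb P(\mathcal A^c),$$
*where $C_2$ and $k$ depend only on the formula and on $p_0$.*

The left side of (b) measures the uncertainty that infinitely many rows cannot remove. Remote confounders may destroy identifiability, but all of them together contribute exponentially little to it.

**A horizon for pre-training.** Theorem 1 concerns a constraint fixed in advance. A learner could instead combine many columns in a way adapted to the sampled SCM. To control this we use the entropy version of (N). Write $\operatorname{Ent}\varphi=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$.

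- **(N⁺)** The representation in (N) satisfies $\operatorname{Ent}\mathbb E[\varphi(F_j)\mid\psi_j]\le s\operatorname{Ent}\varphi(F_j)$ for a common $s<1$ and all $\varphi\ge0$. In addition, $\mathbb E\,\mathrm{KL}(K_j(\cdot\mid x)\,\|\,\pi_j)\le\kappa$ for all $j$ and $x$.

Fix a set $O$ of $m$ nodes. The SCM *cut at radius $r$* keeps the mechanisms at distance less than $r$ from $O$. Nodes at distance $r$ become independent roots with laws $\pi_j$, and all other nodes are deleted. Let $P_O$ and $P_O^{(r)}$ be the laws of $Z_O$ in the original and the cut model.

**Theorem 2 (Information horizon).** *Assume (I), (N⁺) and (C). On every DAG, under every fixed intervention, and for every $r\ge1$,*
$$\mathbb E\,\mathrm{KL}\big(P_O\,\|\,P_O^{(r)}\big)\le m\kappa s^r .$$
*If a treatment $T$ at distance $D\ge1$ from $O$ is randomized, then*
$$I(T;Z_O\mid\psi)\le m\kappa s^{D-1}.$$

The proof is in Appendix B. Even an observer who knows every mechanism needs exponentially many columns to recover a distant treatment. The exponent is optimal: the binary chains above have $s=\lambda^2$, and a sign-corrected majority vote over $4\lambda^{-2D}$ parallel chains errs with probability at most $1/4$.

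Now consider a pre-training task consisting of $n$ observational rows $\mathcal D$, an independently chosen treatment value $t$, and one row $(\mathbf x,y)$ drawn under $do(t)$. Let $\Pi$ be a prior over graphs, sets of at most $m$ observed nodes, and mechanisms satisfying the assumptions of Theorem 2. Let $\Pi_r$ be the same prior with every SCM cut at radius $r$.

**Corollary 2.** *The posterior predictive distributions satisfy*
$$\mathbb E_\Pi\,\mathrm{KL}\big(p_\Pi(y\mid do(t),\mathbf x,\mathcal D)\,\big\|\,p_{\Pi_r}(y\mid do(t),\mathbf x,\mathcal D)\big)\le(n+1)m\kappa s^r .$$

The left side is the excess log-loss, on tasks from $\Pi$, of an ideal PFN trained on $\Pi_r$. It is at most $\epsilon$ once $r\ge\log((n+1)m\kappa/\epsilon)/\log(1/s)$. Neither predictor is given the graph.

**Priors that are not centered.** Without (C), effects can persist. To characterize when, take a countable DAG with finite parent sets. Suppose that it is exhausted by finite sets $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ that no directed path leaves and re-enters. Such sets exist whenever any two nodes are joined by finitely many directed paths, as in layered graphs. Let $\partial\Lambda$ be the set of parents of $\Lambda$ outside $\Lambda$. For finite $O\subseteq\Lambda_n$, put
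$$\Delta_n=P(Z_O\in E\mid do(Z_{\partial\Lambda_n}=a))-P(Z_O\in E\mid do(Z_{\partial\Lambda_n}=a')).$$
The corresponding effect in the mean SCM is $\mathbb E\Delta_n$. We say that the *prior forgets* if $\sup_{a,a',E}\mathbb E\Delta_n^2\to0$ for every finite $O$. The *mean SCM forgets* if $\sup_{a,a',E}|\mathbb E\Delta_n|\to0$ for every finite $O$.

**Theorem 3 (The mean mechanisms decide).** *Assume (I) and (N).*

*(a) The prior forgets if and only if the mean SCM forgets.*

*(b) Let $G$ be finite with real-valued nodes. For each $j$, let $|u|_j^2=\sum_lp_{jl}u_l^2$, where the weights $p_{jl}\ge0$ on its parents sum to at most one. Suppose that for some $c<1\le L$ and all $x,x'$, the Wasserstein distances satisfy*
$$W_2^2\big(\bar K_j(\cdot|x),\bar K_j(\cdot|x')\big)\le c|x-x'|_j^2,\qquad\mathbb E\,W_2^2\big(K_j(\cdot|x),K_j(\cdot|x')\big)\le L|x-x'|_j^2 .$$
*Let $\Delta$ be the effect of $T\in\{0,1\}$ on the mean of $\varphi(Y)$, where $\varphi:\mathbb R\to[0,1]$ is 1-Lipschitz and $Y$ is at distance $D$. Then $\mathbb E\Delta^2\le\gamma^D$ for some $\gamma<1$ depending only on $c$, $L$ and $\lambda$.*

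The proof is in Appendix C. In (b), $L$ may be arbitrarily large, so the sampled networks may be chaotic. Noise is necessary in both parts: a noiseless chain of random signs transmits perfectly, although its mean forgets in one step.

## 4 Case studies

Proofs for this section are in Appendix D. We write $\Phi$ for the standard normal distribution function.

### 4.1 Standard priors

**Proposition 1.** *The following hold for any number of parents.*

1. *Let $f$ be a mean-zero Gaussian process on Euclidean space with continuous covariance and constant variance $\tau^2$. Adding $N(0,\sigma^2)$ noise gives (C), (N) and (N⁺), with $\lambda^2=s=\tau^2/(\tau^2+\sigma^2)$.*
2. *Tables with independent Dirichlet$(\alpha,\dots,\alpha)$ rows on $q$ values satisfy (C), (N) and (N⁺), with $\lambda^2=1/(1+q\alpha)$ and $s=s(q,\alpha)<1$.*
3. *Let $f$ be a random function with $|f|\le b$ such that the law of $f(x)$ does not depend on $x$. Adding Laplace noise of scale $\sigma$ gives (C), (N) and (N⁺), with $\lambda=s=1-e^{-2b/\sigma}$.*
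4. *Let $f$ be any random function with $|f|\le b$. Adding $N(0,\sigma^2)$ noise gives (N), with $\lambda^2=1-2\Phi(-b/\sigma)$.*

Item 3 includes random forests with i.i.d. bounded leaves, and bounded sums of Fourier features with independent uniform phases.

### 4.2 Neural mechanisms at high gain

Do-PFN's weights have total variance $1/3$ at each node, so its 1-Lipschitz activations contract perturbations in mean square. The obvious remedy for weak effects is to increase the gain. The next result shows that this fails for Gaussian tanh networks of any architecture.

**Proposition 2.** *Let $Z_j=\tanh(b_j+\sum_lw_{jl}Z_l)+\sigma\varepsilon_j$ with $\sigma>0$. Draw $b_j\sim N(0,g^2)$ and $w_{jl}\sim N(0,g^2/d_j)$ independently, where $d_j$ is the in-degree. For every gain $g>0$, the conclusion of Theorem 3(b) holds on every DAG, with $\gamma=\gamma(g,\sigma)<1$.*

### 4.3 A prior with persistent effects

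Consider layers $0,\dots,D$, with edges only between consecutive layers. Layer $0$ consists of $T\in\{0,1\}$, and $Y$ lies in layer $D$. All nodes other than $T$ use Do-PFN's tanh mechanism
$$Z_j=\tanh\Big(\sum_lw_{jl}Z_l\Big)+\sigma\varepsilon_j .$$
Put $\eta=2\Phi(-1/\sigma)$, and let ATE denote the average treatment effect in the sampled SCM.

**Proposition 3.**

*(a) Suppose that the weight vectors $w_j$ are independent, and that $w_j$ and $-w_j$ have the same law. For all widths and all weight scales,*
$$\mathbb E[\mathrm{ATE}^2]\le(1+\sigma^2)(1-\eta)^D.$$

*(b) Let layers $1,\dots,D$ have width $H$, with consecutive layers fully connected. Draw independently*
$$w_{jl}\sim\frac{\beta}{d_j}+\mathrm{Uniform}\big(-d_j^{-1/2},d_j^{-1/2}\big).$$
*If $\mu:=\tanh(\beta/4)-43(1+\sigma^2)/\beta^2$ is at least $3/4$, then*
$$\mathbb E[\mathrm{ATE}]\ge\mu-4D\,e^{-H/(32(1+\sigma^2))}.$$

*(c) For any weights and all widths at most $H$, we have $|\mathrm{ATE}|\le2(1-\eta^H)^{D-1}$.*

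The case $\beta=0$ is Do-PFN's weight distribution. The ATE never exceeds $1$ in these networks. Hence, at any noise level, a large constant $\beta$ and a width of order $\log D$ make the effect nearly maximal with high prior probability. Part (c), which is the coupling bound of Makur et al. (2020), shows that this order of width is necessary.

## 5 Discussion

For centered priors with independent noisy mechanisms, the causal graph controls the magnitude of effects, dependences and confounding biases. What matters is the smallest set of mechanisms that can produce the phenomenon. For general independent priors, persistence is decided by the mean mechanisms. The results have several limitations.

First, they are statements about priors. Evolved or engineered systems may have coordinated mechanisms, and interventions tailored to the sampled SCM are not covered. Our bounds show that centered priors almost never generate a strong effect between two given distant nodes, so such systems must be added to pre-training deliberately.

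Second, Do-PFN's full prior includes the unbounded activations ReLU and $x^2$, which our case studies do not treat. Standardizing nodes by their sampled distribution violates (I). We also consider one interventional world at a time. Corollary 2 therefore does not cover queries that condition on pre-intervention values of descendants of the treatment.

Third, the two bases in Theorem 1 differ, and the lower bound requires bounded in-degree. When the noise is small, $\lambda$ is close to one and the horizon is correspondingly long.

For prior design, the conclusion is that long-range effects must come from the mean mechanisms or from dependence between mechanisms.

## A Proof of Theorem 1

### A.1 Decomposition over mechanisms

Under (I) and (N), take the pairs $(\psi_j,F_j)$ independent, and generate $Z_j=h_j(Z_{\mathrm{pa}(j)},F_j)$ in topological order. Given $\psi$, this reproduces the law of the SCM under any intervention. So every interventional expectation, and every difference of two, has the form $\theta=\mathbb E[\xi(F)\mid\psi]$. For a probability or a difference of two probabilities, $|\xi|\le1$.

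Put $\theta^U=\mathbb E[\theta\mid\psi_U]$. Given $\psi_U$, the $F_j$ are independent, and those outside $U$ have their marginal laws. Hence $\theta^U$ is the value of $\theta$ in the SCM that uses $K_j$ on $U$ and $\bar K_j$ elsewhere. The Efron–Stein (1981) components
$$\theta_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\theta^U$$
are orthogonal, and $\theta^U=\sum_{S\subseteq U}\theta_S$.

**Lemma 1.** $\displaystyle\sum_S\lambda^{-2|S|}\,\mathbb E\theta_S^2\le\mathbb E\xi^2$.

*Proof.* This is the standard tensorization of maximal correlation (see Mossel, 2010). The operator $\mathsf T_j\varphi=\mathbb E[\varphi(F_j)\mid\psi_j]$ fixes constants. By (N), it maps mean-zero functions to mean-zero functions with norm at most $\lambda$. Let $\xi=\sum_S\xi_S$ be the Efron–Stein decomposition in the variables $F_j$. Then $\xi_S$ lies in the tensor product of the mean-zero spaces indexed by $S$, and $\theta_S=(\bigotimes_{j\in S}\mathsf T_j)\xi_S$. Thus $\mathbb E\theta_S^2\le\lambda^{2|S|}\mathbb E\xi_S^2$. Sum over $S$. ∎

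### A.2 The upper bound

**1. Order of vanishing.** Fix $\psi$. For each probability $\theta$ appearing in $R$ and each $\zeta\in\mathbb C^V$, define
$$\theta(\zeta)=\sum_S\theta_S\prod_{j\in S}\zeta_j=\sum_U\theta^U\prod_{j\in U}\zeta_j\prod_{j\notin U}(1-\zeta_j).$$
For $\zeta\in[0,1]^V$, this is the value of $\theta$ in the SCM with kernels $\zeta_jK_j+(1-\zeta_j)\pi_j$. Let $R(\zeta)$ be the polynomial obtained by substituting these expressions into $R$.

Suppose that $\zeta\in[0,1]^V$ is supported on a set $U$ with $|U|<\ell$. By (C), the corresponding SCM has graph $G_U$, so $R(\zeta)=0$. The restriction of $R(\zeta)$ to the coordinates in $U$ is therefore the zero polynomial. It follows that every monomial of $R(\zeta)$ involves at least $\ell$ distinct variables. In particular, $u(z)=R(z,\dots,z)$ is divisible by $z^\ell$.

**2. A bound on a larger circle.** For $|z|=1/\lambda$, orthogonality and Lemma 1 give
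$$\mathbb E|\theta(z,\dots,z)|^2=\sum_S\lambda^{-2|S|}\mathbb E\theta_S^2\le1 .$$
Put $p=2/k\le1$. By Hölder's inequality, a product of at most $k$ such factors has $p$-th absolute moment at most one. Since $|\cdot|^p$ is subadditive, $\mathbb E|u(z)|^p\le\sum_i|c_i|^p$ on this circle.

**3. Returning to $z=1$.** The function $|u(z)/z^\ell|^p$ is subharmonic. Let $\omega$ be the Poisson probability measure of the circle $|z|=1/\lambda$ at the interior point $1$. Then
$$|R|^p=|u(1)|^p\le\lambda^{p\ell}\int|u(z)|^p\,d\omega(z).$$
The measure $\omega$ does not depend on $\psi$. Taking expectations proves the first claim of (a).

If $R$ is a difference of two probabilities, then $R^U=0$ for $|U|<\ell$, so $R_S=0$ for $|S|<\ell$. Lemma 1 gives $\mathbb ER^2\le\lambda^{2\ell}$. ∎

### A.3 The lower bound

We use the inequality of Brudnyi and Ganzburg (1973). If $f$ is a polynomial of degree at most $k$ on a convex body $\Theta\subset\mathbb R^N$, and $E\subseteq\Theta$ has positive volume, then
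$$\sup_\Theta|f|\le\big(4N\operatorname{vol}\Theta/\operatorname{vol}E\big)^k\sup_E|f|.$$

**1. One table.** The tables of one node form a convex body of dimension $N\le q^{d+1}$. For a nonzero polynomial $f$ of degree at most $k$ on it, put $X=(\sup|f|/|f(K_j)|)^{1/(2k)}$. The inequality above gives $\mathbb P(X>v)\le4NBv^{-2}$, so $\mathbb EX\le\Gamma:=1+4Bq^{d+1}$. Consequently, for every fixed table $K_j^*$,
$$\mathbb E|f(K_j)|^{-1/(2k)}\le\Gamma\,|f(K_j^*)|^{-1/(2k)}.\tag{2}$$
This also holds trivially when $f(K_j^*)=0$.

**2. An arithmetic witness.** Choose $U$ with $|U|=\ell$ such that $R$ does not vanish identically on $G_U$. Put $W=O\cup U\cup\mathrm{pa}(U)$, so that $|W|\le(d+1)\ell+|O|$. In $G_U$, the set $W$ contains all its ancestors. There, $R$ is a nonzero polynomial function of the tables of $W$, of degree at most $k$ in each row.

By Lagrange interpolation, a polynomial of degree at most $k$ on a simplex is determined by its values at the points whose coordinates are multiples of $1/k$. Applying this row by row gives tables $K_W^*$ with such entries at which $R\ne0$. At these tables every interventional probability is a multiple of $k^{-|W|}$. Since $R$ has integer coefficients,
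$$|R(K_W^*)|\ge k^{-k|W|}.$$

Regard $K_W^*$ as tables on $G$ that ignore the deleted edges. No node of $W$ then depends on a node outside $W$. Hence $R$ takes the same value whatever the remaining tables are.

**3. Replacing tables.** On $G$, the polynomial $R$ has degree at most $k$ in each table. Apply (2) successively to the nodes of $W$, each time conditioning on the other tables. This gives
$$\mathbb E|R|^{-1/(2k)}\le\Gamma^{|W|}\,|R(K_W^*)|^{-1/(2k)}\le(\Gamma\sqrt k)^{|W|}.\qquad∎$$

### A.4 Proof of Corollary 1

For (a), the bias equals $\sum_cR_c/P(t,c)$, with $R_c$ as in (1). Each $R_c$ has order at least $\ell$, so Theorem 1(a) gives $\mathbb E|R_c|\le2\lambda^\ell$. On $\mathcal A$ we have $P(t,c)\ge p_0$.

For (b), write the formula as $Q_1/Q_2$, where $Q_1,Q_2$ are polynomials in the cells with nonnegative integer coefficients. Choose $k\ge2$ larger than both degrees, and put $R=Q_2\theta-Q_1$. If $|U|<\ell$, then $R$ vanishes on all SCMs on $G_U$ with positive cells. Mixing the kernels of the observed nodes with the uniform law and passing to the limit removes the positivity requirement. So $R$ has order at least $\ell$.

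On $\mathcal A$ we have $Q_2\ge p_0^k$. Let $\hat\theta$ be $Q_1/Q_2$ clipped to $[0,1]$ on $\mathcal A$, and zero elsewhere. It is a function of the observational law, and on $\mathcal A$,
$$(\hat\theta-\theta)^2\le|\hat\theta-\theta|^{2/k}\le p_0^{-2}|R|^{2/k}.$$
Off $\mathcal A$ the squared error is at most one. The posterior mean has no larger mean squared error than $\hat\theta$, so Theorem 1(a) completes the proof. ∎

## B Proof of Theorem 2

**1. Tensorization.** The entropy inequality in (N⁺) extends to sets of nodes with the same constant (Ahlswede and Gács, 1976). For two nodes, let subscripts indicate the coordinate on which an operation acts. The chain rule and convexity of entropy give
$$\begin{aligned}\operatorname{Ent}(\mathsf T_1\mathsf T_2\varphi)&=\operatorname{Ent}_1(\mathsf T_1\mathbb E_2\varphi)+\mathbb E_1\operatorname{Ent}_2(\mathsf T_2\mathsf T_1\varphi)\\&\le s\operatorname{Ent}_1(\mathbb E_2\varphi)+s\,\mathbb E_1\operatorname{Ent}_2(\varphi)=s\operatorname{Ent}\varphi .\end{aligned}$$
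Induction covers any finite set $S$. Now let $\psi_S-F_S-X$ be a Markov chain. Applying the inequality to the conditional density of $F_S$ given $X$ yields
$$I(\psi_S;X)\le s\,I(F_S;X).\tag{3}$$

**2. The recursion.** An intervened or randomized node has a nonrandom kernel that ignores its parents, so it satisfies all the assumptions. Use the construction of Appendix A.1. Let the subscripts $<r$, $=r$, $>r$ and so on select nodes by their distance to $O$, which is infinite for non-ancestors. Define
$$J_r=I(F_{\ge r};Z_O\mid\psi_{<r}).$$

Condition on $\psi_{<r}$ and $F_{>r}$. By (C), the nodes at distance $r$ then have kernels $\pi_j$. All parents of nearer nodes have distance at most $r$. Thus $Z_O$ has law $P_O^{(r)}$, whatever the value of $F_{>r}$, and
$$I(F_{>r};Z_O\mid\psi_{<r})=0.\tag{4}$$
Using the chain rule, then (4), then (3), we obtain
$$\begin{aligned}J_{r+1}&\le I(F_{>r},\psi_{=r};Z_O\mid\psi_{<r})\\&=I(\psi_{=r};Z_O\mid\psi_{<r},F_{>r})\\&\le s\,I(F_{=r};Z_O\mid\psi_{<r},F_{>r})\le sJ_r .\end{aligned}$$
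Inequality (3) applies conditionally because $(\psi_{=r},F_{=r})$ is independent of the conditioning variables.

**3. The initial value.** Given $F_{\ge1}$, the parents of $j\in O$ are determined by the nodes of $O$ that precede $j$ in topological order. These parents are independent of $\psi_j$. Compare the conditional law of $Z_O$ with $\bigotimes_{j\in O}\pi_j$ and use the chain rule for relative entropy:
$$J_1\le I(F_{\ge1},\psi_O;Z_O)\le\sum_{j\in O}\mathbb E\,\mathrm{KL}\big(K_j(\cdot\mid Z_{\mathrm{pa}(j)})\,\|\,\pi_j\big)\le m\kappa .$$
Hence $J_r\le m\kappa s^{r-1}$.

**4. Conclusion.** The law of $Z_O$ given $\psi_{<r}$ is $P_O^{(r)}$. So (3) gives
$$\mathbb E\,\mathrm{KL}(P_O\|P_O^{(r)})=I(\psi_{\ge r};Z_O\mid\psi_{<r})\le sJ_r .$$
A randomized treatment is a function of $F_T$. By the chain rule and data processing,
$$I(T;Z_O\mid\psi)\le I(T,\psi_{\ge D};Z_O\mid\psi_{<D})\le J_D .\qquad∎$$

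**Proof of Corollary 2.** Generate both tasks from the same graph, observed set, mechanisms and treatment value. Conditionally on these, the $n+1$ rows are independent. By Theorem 2 and data processing, the relative entropy between the two task distributions is at most $(n+1)m\kappa s^r$. By the chain rule, it dominates the expected relative entropy between their conditional laws of $y$. ∎

## C Proof of Theorem 3

**Part (a).** If the prior forgets, so does the mean SCM, by Jensen's inequality.

For the converse, fix $O$, an integer $M$ and $\delta>0$. Choose $n_0$ with $O\subseteq\Lambda_{n_0}$. Given $n_{i-1}$, put $O_i=\partial\Lambda_{n_{i-1}}$, which is finite. Since the mean SCM forgets, we can choose $n_i>n_{i-1}$ such that $O_i\subseteq\Lambda_{n_i}$ and any two interventions on $\partial\Lambda_{n_i}$ give laws of $Z_{O_i}$ within total variation $\delta$ in the mean SCM. The shells $S_i=\Lambda_{n_i}\setminus\Lambda_{n_{i-1}}$, for $1\le i\le M$, are disjoint.

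Let $n\ge n_M$ and $\Delta=\Delta_n$. Consider the SCM on $\Lambda_n$ that uses mean kernels on $S_i$ and sampled kernels elsewhere. No path leaves and re-enters a set of the exhaustion, so the boundary of such a set contains none of its descendants. This has two consequences.

- Given $Z_{\partial\Lambda_{n_i}}$, the law of $Z_{O_i}$ is its law in the mean SCM under the corresponding intervention.
- Given $Z_{O_i}$, the law of $Z_O$ does not depend on the intervention on $\partial\Lambda_n$.

Mixtures of laws that are pairwise $\delta$-close are $\delta$-close. Hence $|\Delta^{\Lambda_n\setminus S_i}|\le\delta$.

Every set of fewer than $M$ nodes misses some shell. By orthogonality and Lemma 1,
$$\mathbb E\Delta^2\le\sum_{|S|\ge M}\mathbb E\Delta_S^2+\sum_{i=1}^M\mathbb E\big(\Delta^{\Lambda_n\setminus S_i}\big)^2\le\lambda^{2M}+M\delta^2 .$$
The bound is uniform in $a,a',E$. Choosing $M$ large and then $\delta$ small proves (a).

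**Part (b).** Put $\rho=(1-c)/(2L)$ and $c'=(1+c)/2$, so that $(1-\rho)c+\rho L\le c'$. Let $U$ contain each node independently with probability $\rho$. Consider the SCM with sampled kernels on $U$ and mean kernels elsewhere. Couple its runs $Z$ and $Z'$ under $do(1)$ and $do(0)$ node by node, using the quantile coupling, which is optimal for $W_2$.

Let $e_j=\mathbb E(Z_j-Z_j')^2$, averaged also over $U$. The coupled parent values are independent of $\psi_j$ and of whether $j\in U$. Thus $e_j\le c'\sum_lp_{jl}e_l$ for $j\ne T$. Also $e_T=1$, and $e_j=0$ for non-descendants of $T$. Induction in topological order gives $e_Y\le(c')^D$. Therefore
$$\sum_S\rho^{|S|}\mathbb E\Delta_S^2=\mathbb E(\Delta^U)^2\le(c')^D .$$
Lemma 1 gives $\sum_S\lambda^{-2|S|}\mathbb E\Delta_S^2\le1$. Choose $a\in(0,1)$ with $\rho^a\lambda^{-2(1-a)}=1$. Hölder's inequality between the two sums yields $\mathbb E\Delta^2\le(c')^{aD}$. ∎

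## D Proofs for the case studies

### D.1 Proof of Proposition 1

Appending independent randomness to $F_j$ preserves (N) and (N⁺), by Jensen's inequality. We do so below without further mention.

1. Write $f=\sum_i\psi^ie_i$ with independent standard normal coefficients. Put $F=\psi+(\sigma/\tau)\psi'$ for an independent copy $\psi'$, and $h(x,F)=\sum_iF^ie_i(x)$. Given $\psi$, this has law $N(f(x),\sigma^2)$. After rescaling $F$, conditional expectation is the Ornstein–Uhlenbeck operator with correlation $\lambda$. In any dimension, it contracts variance and entropy by $\lambda^2$ (Gross, 1975). Here $\pi=N(0,\tau^2+\sigma^2)$ and $\kappa=\frac12\log(1+\tau^2/\sigma^2)$.

2. Let $F$ consist of one independent draw from each row, and let $h(x,F)$ select the draw for row $x$. The mean $\pi$ is uniform, and $\kappa\le\log q$. For one row $p$, the Dirichlet covariance gives $\operatorname{Var}\sum_ap_a\varphi(a)=\operatorname{Var}_\pi\varphi/(1+q\alpha)$. The posterior of $p$ after drawing $a$ has density $qp_a$ relative to the prior. These $q$ posteriors share a component of mass $\eta_0=q\,\mathbb E\min_ap_a>0$. Convexity of relative entropy and data processing give $s\le1-\eta_0$. Both inequalities tensorize over rows, as in Appendices A.1 and B.

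3. Centering is immediate. With $\eta_0=e^{-2b/\sigma}$, we have $\eta_0\pi\le K(\cdot\mid x)\le\pi/\eta_0$, so $\kappa\le2b/\sigma$. The kernel $\tilde K=(K-\eta_0\pi)/(1-\eta_0)$ has prior mean $\pi$. Let $F=\psi$ with probability $1-\eta_0$, and an independent copy of $\psi$ otherwise. Sampling from $\tilde K$ with parameter $F$ reproduces $K$. Conditional expectation is $\varphi\mapsto(1-\eta_0)\varphi+\eta_0\mathbb E\varphi$, which gives both constants.

4. The laws $N(a,\sigma^2)$ with $|a|\le b$ share a fixed component of mass $\eta_0=2\Phi(-b/\sigma)$. With probability $\eta_0$, let $F$ be an erasure symbol and sample from that component. Otherwise let $F=\psi$ and sample from the remainder of $K$. Then
$$\operatorname{Var}\mathbb E[\varphi(F)\mid\psi]=(1-\eta_0)^2\operatorname{Var}\varphi(\psi)\le(1-\eta_0)\operatorname{Var}\varphi(F).\qquad∎$$

### D.2 Proof of Proposition 2

Assumption (N) follows from Proposition 1(4). Take $p_{jl}=1/d_j$. Since tanh is 1-Lipschitz, the bound for sampled kernels holds with $L=\max(1,g^2)$.

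The mean kernel is the law of $\tanh(r(x)X)+\sigma\varepsilon$, where $X$ is standard normal and $r(x)=g(1+|x|_j^2)^{1/2}\ge g$. Since $|v|\le|\sinh v|\le\frac12\cosh^2v$, we have $|\partial_r\tanh(rX)|\le1/(2r)$. Moreover, $|r(x)-r(x')|\le g|x-x'|_j$. Coupling through the same $X$ and $\varepsilon$ gives $c=1/4$. ∎

### D.3 Proof of Proposition 3

Every sampled or mean kernel commutes with negating both the inputs and the output. Thus the mean of $Y$ under $do(0)$ is zero. The ATE therefore equals the mean $\theta$ of $Y$ under $do(1)$, and $|\theta|\le1$.

(a) Suppose that $U$ misses one of the layers $1,\dots,D$. In the SCM defining $\theta^U$, the nodes of that layer are independent and symmetric given the previous layer. The law of that layer, and hence of every later layer, is invariant under negation. So $\theta^U=0$. It follows that $\theta_S=0$ for $|S|<D$. Apply Lemma 1 with $\xi=Y$, $\mathbb E\xi^2\le1+\sigma^2$ and $\lambda^2=1-\eta$.

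(b) The number $\mathbb E\theta$ is the mean of $Y$ under $do(1)$ in the mean SCM, so we work in that model. Call a layer *good* if its average is at least $1/2$ and its mean square is at most $4(1+\sigma^2)$. Layer $0$ is good.

Given a good layer with average $\bar z$, the nodes of the next layer are i.i.d. copies of $\tanh(\beta\bar z+X)+\sigma\varepsilon$, where $X$ has mean zero and variance at most $4(1+\sigma^2)/3$. By Chebyshev's inequality, their mean is at least
$$\tanh(\beta/4)-2\,\mathbb P(|X|>\beta/4)\ge\mu\ge3/4 .$$
They are sub-Gaussian with variance proxy $1+\sigma^2$. Their average is therefore below $1/2$ with probability at most $\epsilon_0=e^{-H/(32(1+\sigma^2))}$. Their mean square is at most $2+2\sigma^2\chi_H^2/H$, and $\mathbb P(\chi_H^2>2H)\le(2/e)^{H/2}\le\epsilon_0$.

Hence layer $D-1$ is good except with probability $2D\epsilon_0$. The conditional mean of $Y$ is at least $\mu$ when that layer is good, and at least $-1$ always. This gives $\mathbb E\theta\ge\mu-4D\epsilon_0$.

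(c) Whatever the previous layer is, the conditional law of a layer contains a fixed component of mass at least $\eta^H$. So each layer contracts total variation by the factor $1-\eta^H$. The conditional mean of $Y$ is a function of layer $D-1$ with values in $[-1,1]$, which gives the bound. ∎
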